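# Optimal growth rate of weight-free dual birth-death processes for polynomial flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dual birth-death process can be simulated once and then used to forecast a continuous system from many initial conditions. We study how the cost of this pre-calculation grows with the forecast time. For every polynomial flow on a compact trapping region, we construct branching duals with finitely many species and reactions, a bounded duality function and no Feynman-Kac weight. They are exact at all times. The infimum of the exponential growth rates of such duals is $2\max(\lambda,0)$, where $\lambda$ is the maximal Lyapunov exponent in the region. Under two nondegeneracy conditions, adding weights to a finite branching dual cannot lower the growth rate of variance times work. Both conditions hold for the classical Lorenz system on any trapping region containing the origin, and the optimum is then $\sqrt{1201}-11$. With weak additive white noise of amplitude $\sigma$, the construction remains valid outside an event of exponentially small probability. For $\lambda>0$, a matching lower bound holds for duals of voting type almost up to the time $\lambda^{-1}\log(1/\sigma)$.

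## I. Introduction

A duality relation expresses expectations for one process in terms of a second process [1,2]. Differential equations with polynomial coefficients lead formally to dual birth-death processes, which in general carry a sign and a Feynman-Kac weight [3]. Ohkubo [4] turned this into a filtering method, in which the dual is simulated before any data arrive and the stored result supplies every later forecast. The method succeeded for a Van der Pol model, but for the Lorenz system it was usable only over very short intervals. Reference [4] left open what determines the pre-calculation time, and suggested that chaos might be responsible.

This raises two questions. Does a chaotic system have any dual, given by a fixed finite list of reactions, whose Monte Carlo error stays bounded at all times? If so, which property of the system fixes the smallest possible cost?

We answer both for a polynomial flow on a compact trapping region. Let $\lambda$ be the maximal Lyapunov exponent in the region, and let $\lambda_+=\max(\lambda,0)$. We replace the product in the usual duality function by a vote along the genealogy of the particles. Weight-free duals then always exist, and

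$$\inf\{\text{growth rate of a finite weight-free branching dual}\}=2\lambda_+$$

(Theorem 1). Thus a branching rate, which is the leading eigenvalue of a finite matrix, can approximate twice any positive maximal Lyapunov exponent from above.

We next allow arbitrary weights and measure the cost by the true variance times the work. The optimum is unchanged if the vector field has no nonconstant polynomial eigenfunction and the points expanding at rate $\lambda$ lie in no algebraic hypersurface (Theorem 3). We verify these conditions for the Lorenz system. Theorems 2 and 4 treat weak additive noise, with the restrictions given in the abstract.

Several ingredients are known. Voting on trees represents scalar reaction-diffusion equations [5,6] and mean-field limits of particle systems [7]. The closest work is that of Cordero, Hummel and Schertzer [8], who minimize the branching rate for a one-dimensional polynomial drift using one kind of lineage. Weighted trees for general differential equations have been studied under integrability conditions that restrict the time interval [9]. Representing polynomials by coin tosses belongs to the theory of Bernoulli factories and Bernstein polynomials [10–12]. Our lower bounds use the idea behind the Cramér-Rao bound for such factories [13] and the Kesten-Stigum threshold [14]. To our knowledge, it is new that the resulting exponent can be approached by one finite network, exact for all times, in any dimension and for chaotic dynamics.

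Section II describes the model, and Sec. III reviews the monomial duality and its limitation. Section IV constructs the new dual. Section V proves optimality and treats the examples. Section VI contains concluding remarks.

## II. Model

### A. Time evolution and the Lyapunov exponent

Let $b$ be a polynomial vector field on $\mathbb R^d$, and let $\phi_t$ be the flow of

$$\dot x=b(x).\tag{1}$$

We fix a *trapping region* $K$. This is a nonempty compact set on which the flow exists for all positive times and satisfies $\phi_t(K)\subset\operatorname{int}K$ for $t>0$. Define

$$\lambda=\lim_{t\to\infty}\frac1t\log\max_{x\in K}\|D\phi_t(x)\|.\tag{2}$$

By subadditivity, the limit exists and equals the infimum over $t>0$. It is also the largest Lyapunov exponent among the ergodic invariant measures in $K$ [15], and it can be bounded by polynomial optimization [16].

Choose bounded open sets with $K\subset O$ and $\overline O\subset O'$, such that the flow exists on $\overline{O'}$ up to time 1 and $\phi_1(\overline{O'})\subset K$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on the forecast time or the noise amplitude.

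**Lemma 1.** *(a) For $t\ge0$, $\max_{x\in\phi_1(K)}\|D\phi_t(x)\|\ge ce^{\lambda t}$.*

*(b) For $\mu>\lambda_+$ and each integer $m\ge0$, $\|\phi_t\|_{C^m(O')}\le C_{m,\mu}e^{m\mu t}$.*

*Proof.* Part (a) follows from $\max_K\|D\phi_{t+1}\|\ge e^{\lambda(t+1)}$ and the chain rule.

For (b), choose $\tau>0$ with $\max_K\|D\phi_\tau\|<e^{\mu\tau}$. On a small complex $r_0$-neighborhood of $K$, the flow is holomorphic and bounded up to time $\tau$, and $\|D\phi_\tau\|\le e^{\mu\tau}$. Hence $\phi_\tau$ maps the complex ball of radius $r\le r_0$ about $x\in K$ into the ball of radius $e^{\mu\tau}r$ about $\phi_\tau(x)$. By iteration, $\phi_t$ is holomorphic and uniformly bounded on the ball of radius $r_0e^{-\mu t}$ about $x$. Composing with $\phi_1$ gives the same statement on $O'$, with a smaller $r_0$. Cauchy's estimates finish the proof. ∎

### B. Weak noise

The noisy model is

$$dX_t=b(X_t)\,dt+\sigma\Sigma\,dB_t,\qquad X_0=x\in K,\tag{3}$$

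where $B$ is a Brownian motion and $\Sigma$ is a fixed, possibly singular, matrix. Let $dZ_t=-Z_t\,dt+\sigma\Sigma\,dB_t$ with $Z_0=0$. Then $\tilde x=X-Z$ solves

$$\frac{d\tilde x}{ds}=b_s(\tilde x),\qquad b_s(x)=b(x+Z_s)+Z_s.\tag{4}$$

For $|Z_s|\le1$, the coefficients of $b_s-b$ are $O(|Z_s|)$.

Put $\zeta_t=\sup_{s\le t}|Z_s|$ and $G_t=\{\zeta_t\le\theta\}$, where $\theta>0$ is small and fixed. The Gaussian tail bound for $Z$ on each unit time interval gives

$$\mathbb E\zeta_t\le C\sigma(1+t),\qquad \mathbb P(G_t^c)\le C(1+t)e^{-c\theta^2/\sigma^2}.\tag{5}$$

The event $G_t$ does not depend on $x$.

**Lemma 2.** *If $\theta$ is small enough, the solution exists up to time $t$ on $G_t$. For every $\mu>\lambda_+$,*

$$\sup_{x\in K}\big|\mathbb E_x[X_t;G_t]-\phi_t(x)\big|\le C\sigma e^{\mu t}.$$

*Proof.* Work on $G_t$ and at times up to $t$. If $\tilde x_n\in K$, Gronwall's inequality gives $|\tilde x_{n+s}-\phi_s(\tilde x_n)|\le C\zeta_t$ for $0\le s\le1$. The set $\phi_1(K)$ has positive distance from the complement of $K$. For small $\theta$, the segment from $\phi_1(\tilde x_n)$ to $\tilde x_{n+1}$ therefore lies in $K$, and the argument can be repeated.

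For $\lambda_+<\mu'<\mu$, the mean value inequality gives

$$|\phi_{t-n-1}(\tilde x_{n+1})-\phi_{t-n}(\tilde x_n)|\le C\zeta_te^{\mu'(t-n)}.$$

Summing over $n$ and adding the last incomplete interval, we obtain $|X_t-\phi_t(x)|\le C\zeta_te^{\mu't}$. Now use Eq. (5) and $\mathbb P(G_t^c)\le\mathbb E\zeta_t/\theta$. ∎

## III. Brief review of the monomial duality

In Refs. [3,4], a term $kx^\alpha$ in the component $b_a$ becomes a reaction of rate $|k|$ per particle. It replaces a particle of species $a$ by $\alpha_i$ particles of each species $i$. A negative coefficient flips a sign, and the noise adds pair reactions. The resulting formal identity is

$$\mathbb E_x[X_t^{\,n_0}]=\mathbb E_{n_0}[W_t\,x^{n_t}],\tag{6}$$

where $W_t$ contains the sign and the Feynman-Kac factor.

One might try to control $W_t$ by rescaling the variables or adding new ones. For an unstable flow, the product form itself prevents this, even without noise.

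**Proposition 1.** *Fix polynomials $y_1,\dots,y_J$ with $|y_i|<1$ on $K$. Suppose that each component of $\phi_t$ has a representation*

$$\phi_t(x)_a=\mathbb E\Big[W_a\prod_i y_i(x)^{n_{a,i}}\Big],\qquad x\in K,$$

*where the law of $(W_a,n_a)$ does not depend on $x$. Then*

$$\log\big(2+\max_a\mathbb E|W_a|\big)\ge ce^{\lambda t}.$$

*Proof.* Assume that $A=\max_a\mathbb E|W_a|$ is finite. The value and gradient of $\prod_i y_i^{n_i}$ decay exponentially in $|n|$, uniformly on $K$. Discarding terms with $|n|>C\log(2+A)$ therefore changes the expectation and its gradient by at most 1. What remains is a polynomial of degree at most $C\log(2+A)$, bounded by $C$ on $K$.

Balls of a fixed radius about points of $\phi_1(K)$ lie in $K$. Bernstein's inequality on their diameters gives $\|D\phi_t\|\le C\log(2+A)$ on $\phi_1(K)$. Apply Lemma 1(a). ∎

For $\lambda>0$, the mean absolute weights are thus infinite or at least doubly exponential in time.

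## IV. Algorithm based on voting rules

### A. Basic concept

A function is *multi-affine* if it is affine in each argument separately. A *vote* is a multi-affine function $g$ with $|g|\le1$ on $[-1,1]^k$. Equivalently, $g(u_1,\dots,u_k)$ is the expectation of a $[-1,1]$-valued function of independent $\pm1$ coins with means $u_1,\dots,u_k$.

A *network* for Eq. (1) consists of the following finite data.

1. Species $Y_i$, each with a polynomial $y_i(x)$ and a real potential $V_i$. The first $d$ polynomials are $y_a=x_a/R$ for some $R>0$.
2. Reactions $r:\ Y_i\to Y_{j(r,1)}+\dots+Y_{j(r,k_r)}$, each with a rate $\kappa_r$ per particle and a multi-affine rule $g_r$ of $k_r\ge0$ arguments.

Write $\mathcal R_i$ for the reactions of $Y_i$, and $\bar\kappa_i$ for their total rate. We require the polynomial identities

$$b\cdot\nabla y_i=\sum_{r\in\mathcal R_i}\kappa_r\big[g_r(y_{j(r,1)},\dots,y_{j(r,k_r)})-y_i\big]+V_iy_i.\tag{7}$$

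Start with one particle of species $i$, and let the particles react independently for a time $t$. The particle numbers form a nonexplosive birth-death process that does not involve $x$. Let $N_t$ be the number of living particles, and $S_t$ the number that have ever existed.

Values are assigned from the leaves of the genealogical tree to its root. Consider a particle of species $j$ that lived for a time $s$.

- If it is alive at time $t$, its value is $e^{V_js}y_j(x)$.
- If it ended in reaction $r$, its value is $e^{V_js}$ times $g_r$ of the values of its children.

Denote the value of the root by $\xi_i(t,x)$. The network is *admissible* if these variables have finite variance and

$$y_i(\phi_t(x))=\mathbb E\,\xi_i(t,x)\qquad\text{for all } i,\ t\ge0,\ x\in K.\tag{8}$$

The number of trees needed for a given mean squared error is proportional to the variance, and at least one tree is needed. We therefore define the cost and its exponent by

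$$\mathcal C(t)=\max_{a\le d}\Big[\Big(1+\sup_{x\in K}\operatorname{Var}\xi_a(t,x)\Big)\mathbb E_aS_t\Big],\qquad \gamma=\limsup_{t\to\infty}\frac{\log\mathcal C(t)}t.\tag{9}$$

Without noise, the dual of Sec. III is the network with signed products as rules and $V_i=\bar\kappa_i$. Importance sampling by a change of rate constants gives another network.

A network is *weight-free* if all $V_i=0$, all rules are votes, and all $|y_i|\le1$ on $K$. For example, $Y\to3Y$ at rate 2 with the majority vote $(u_1+u_2+u_3-u_1u_2u_3)/2$ represents $\dot x=x-x^3$ on $[-1,1]$.

**Lemma 3.** *A weight-free network is admissible. Moreover, $\xi_i(t,x)$ is a vote of the $N_t$ leaf values, so $|\xi_i|\le1$ on $K$.*

*Proof.* A composition of votes on disjoint sets of arguments is a vote. Put $m_i(t)=\mathbb E\xi_i(t,x)$ and condition on the first reaction. Independence of the subtrees and multi-affinity give

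$$m_i(t)=e^{-\bar\kappa_it}y_i(x)+\int_0^te^{-\bar\kappa_i(t-s)}\sum_{r\in\mathcal R_i}\kappa_r\,g_r\big(m_{j(r,1)}(s),\dots\big)\,ds.\tag{10}$$

This is the integral form of a polynomial differential equation. By Eq. (7), the functions $y_i(\phi_t(x))$ solve it as well. Uniqueness gives Eq. (8). ∎

In the weight-free case, the root value depends only on the tree and its reaction labels. Equation (8) is then a duality with a Markov chain on a countable set, with a bounded duality function.

**Theorem 1.** *Let $b$ be a polynomial vector field and $K$ a trapping region.*

*(a) For every $\varepsilon>0$ there is a weight-free network such that $\mathbb E_aS_t\le Ce^{(2\lambda_++\varepsilon)t}$ for all $a\le d$ and $t\ge0$.*

*(b) Every weight-free network satisfies $\max_{a\le d}\mathbb E_aN_t\ge ce^{2\lambda t}$ for all $t\ge0$.*

*Consequently,*

$$\inf_{\text{weight-free networks}}\gamma=2\lambda_+.\tag{11}$$

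The idea for (a) is to postpone branching. A particle changes species many times over a period of mean length $T$, while its polynomial follows the flow. At the end, the polynomial has degree about $e^{\lambda_+T}$. It is then converted into a vote whose number of inputs is about the square of that degree. Rare additional reactions cancel all approximation errors exactly.

We carry this out in Secs. IV.B and IV.C. Part (b) is proved in Sec. V.A.

### B. Polynomials as votes

Choose $R$ with $\overline{O'}\subset[-R/2,R/2]^d$. By the Weierstrass theorem, there is a polynomial $q$ such that

$$|q|\le\tfrac12\ \text{ on }K,\qquad q\ge2\ \text{ on }[-R,R]^d\setminus O.$$

The *base species* have polynomials $y_a=x_a/R$ for $a\le d$, and $y_{d+1}=q$. All are bounded by $1/2$ on $K$. The last species lets us ignore the dynamics outside $O$.

**Lemma 4.** *For each integer $D\ge1$ there is an integer $n\le CD^2$ with the following property, where $C$ is independent of $D$. Every polynomial $p$ of degree at most $D$ with $|p|\le3/4$ on $O$ is identically equal to a vote of $n$ copies of each of $y_1,\dots,y_{d+1}$.*

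*Proof.* We first extend $p$ to a bounded polynomial on the cube $[-1,1]^{d+1}$. Since $O$ contains a ball, Chebyshev's growth bound along lines through its center gives $|p|\le\frac34A^D$ on $[-R,R]^d$, for a fixed $A>1$.

For $z=(z',z_{d+1})$, put

$$w(z)=z_{d+1}-q(Rz'),\qquad w_*=2+\max_{[-R,R]^d}|q|.$$

Choose an integer $\ell$ with $A(1-w_*^{-2})^\ell\le1$, and define

$$P(z)=p(Rz')\big(1-w(z)^2/w_*^2\big)^{\ell D}.$$

Then $P(y_1(x),\dots,y_{d+1}(x))=p(x)$. On the cube, the second factor lies in $[0,1]$. If $Rz'\notin O$, then $|w(z)|\ge1$, so that factor is at most $A^{-D}$. Hence $|P|\le3/4$ on the cube. Its degree is at most $D'=C_0D$, for a fixed integer $C_0$.

We next invert the Bernstein operator. In one variable, let $\mathcal B_nf(u)=\mathbb Ef(U)$, where $U$ is the average of $n$ independent $\pm1$ coins with mean $u$. For $|u|<1$ and $s$ strictly between $u$ and $U$, concavity of $1-s^2$ gives

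$$\frac{|U-s|}{1-s^2}\le\frac{|U-u|}{1-u^2}.$$

Taylor's formula with integral remainder, together with $\operatorname{Var}U=(1-u^2)/n$, therefore gives

$$\|\mathcal B_nf-f\|_\infty\le n^{-1}\|(1-s^2)f''\|_\infty.$$

The error vanishes at $u=\pm1$.

Let $f$ have degree at most $D'$. With $s=\cos\omega$, we have $(1-s^2)f''(s)=\partial_\omega^2[f(\cos\omega)]+sf'(s)$. The Bernstein and Markov inequalities bound each term on the right by $D'^2\|f\|_\infty$.

Now apply $\mathcal B_n$ in each of the $d+1$ variables. Each factor is a contraction and preserves the space of polynomials of degree at most $D'$ in each variable. On this space, the product operator satisfies

$$\|\mathcal B_n-I\|\le\frac{2(d+1)D'^2}{n}.\tag{12}$$

Take $n=8(d+1)D'^2$. The Neumann series gives $\|\mathcal B_n^{-1}\|\le4/3$, so $P=\mathcal B_n\tilde P$ with $|\tilde P|\le1$ on the cube. The required vote applies $\tilde P$ to the $d+1$ coin averages. ∎

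### C. Derivation of the dual birth-death process

We prove Theorem 1(a). Fix $\lambda_+<\mu<\nu$ with $2\nu<2\lambda_++\varepsilon$. For a large $T\ge1$, set

$$D=\lceil e^{\nu T}\rceil,\qquad \eta=D^{-3}.$$

Until $T$ is fixed at the end of the proof, the constants are independent of it.

*Polynomials that follow the flow.* For a base species $j$ and $0\le s\le T$, put $f_s=y_j\circ\phi_s$ on $O'$. Then $\partial_sf_s=b\cdot\nabla f_s$. Lemma 1(b) gives $\|f_s\|_{C^m(O')}\le C_me^{m\mu T}$.

Let $\Pi$ truncate the Chebyshev expansion on $[-R,R]^d$ at degree $D$ in each variable. For a smooth $F$, the coefficient of index $k\neq0$ is at most $C_m|k|^{-m}\|F\|_{C^m}$. The corresponding Chebyshev polynomial has $C^1$ norm at most $C|k|^2$. Thus

$$\|F-\Pi F\|_{C^1}\le C_mD^{d+2-m}\|F\|_{C^m},\qquad m>d+2.$$

Choose $\chi\in C_c^\infty(O')$ equal to 1 on $O$, and define

$$p_s=y_j+\Pi[\chi(f_s-y_j)].$$

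Then $p_0=y_j$ exactly. On $O$,

$$p_s-f_s=(\Pi-I)[\chi(f_s-y_j)],\qquad \partial_s(p_s-f_s)=(\Pi-I)[\chi\,b\cdot\nabla f_s].$$

It follows that

$$\sup_O\big(|p_s-f_s|+|b\cdot\nabla p_s-\partial_sp_s|\big)\le C_mD^{d+2-m+(m+1)\mu/\nu}\le D^{-4}.\tag{13}$$

For the last inequality, first fix $m$ so that the exponent is below $-4$, which is possible because $\mu<\nu$. Then take $T$ large. We may also assume $D\ge4$ and $e^{\eta T}\le5/4$.

*Species and residuals.* Let $h=T/L$ for a large integer $L$, and put

$$y_{j,k}=e^{\eta kh}p_{kh},\qquad 0\le k\le L.$$

Since $K$ is forward invariant, Eq. (13) gives

$$|y_{j,k}|\le\tfrac54\big(\tfrac12+D^{-4}\big)\le\tfrac34\quad\text{on }K.$$

For $k=L$ this bound holds throughout $O$, because $\phi_T(O)\subset K$.

For $k<L$, define the polynomial $E_{j,k}$ by

$$b\cdot\nabla y_{j,k}=\frac1h\,(y_{j,k+1}-y_{j,k})+\eta\Big(\frac{E_{j,k}}\eta-y_{j,k}\Big).\tag{14}$$

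For fixed $T$ and $L\to\infty$, uniformly in $k$ and on $O$,

$$E_{j,k}=e^{\eta s}\big(b\cdot\nabla p_s-\partial_sp_s\big)\big|_{s=kh}+o(1).$$

Hence $|E_{j,k}|\le2D^{-4}\le\eta/2$ on $O$ for all large $L$.

All these polynomials have degree at most $CD$, independently of $L$. Lemma 4 therefore represents $y_{j,L}$ and $E_{j,k}/\eta$ as votes of the same collection of base polynomials. This collection has $n_*=(d+1)n\le CD^2$ members.

*Reactions.* The species are $Y_{j,k}$ for $1\le j\le d+1$ and $0\le k<L$. The base species are the $Y_{j,0}$. The reactions are

$$
\begin{array}{lll}
\text{(i)}&Y_{j,k}\xrightarrow{\,1/h\,}Y_{j,k+1}\quad(k<L-1)&\text{with the identity vote},\\[3pt]
\text{(ii)}&Y_{j,L-1}\xrightarrow{\,1/h\,}nY_{1,0}+\dots+nY_{d+1,0}&\text{with the vote for }y_{j,L},\\[3pt]
\text{(iii)}&Y_{j,k}\xrightarrow{\;\eta\;}nY_{1,0}+\dots+nY_{d+1,0}&\text{with the vote for }E_{j,k}/\eta.
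\end{array}\tag{15}
$$

Equation (14) is precisely condition (7) with zero potentials. The network is therefore weight-free, and Lemma 3 makes it exact at every time.

*Growth rate.* Give a particle $Y_{j,k}$ the mass $c_k=n_*^{k/L}\ge1$. The children in reaction (ii) have total mass $n_*=c_L$. The expected rate of mass change due to one particle is thus

$$\frac{c_{k+1}-c_k}h+\eta(n_*-c_k)\le\gamma_1c_k,\qquad \gamma_1=\frac{L(n_*^{1/L}-1)}T+\eta n_*.\tag{16}$$

Starting from a base particle, Gronwall's inequality gives $\mathbb EN_t\le e^{\gamma_1t}$. Moreover,

$$\lim_{L\to\infty}\gamma_1=\frac{\log n_*}T+\eta n_*\le2\nu+\frac CT+\frac CD.$$

Choose first $T$ and then $L$ so that $\gamma_1<2\lambda_++\varepsilon$. The network is now fixed, and particles are created at a rate at most $CN_t$. Hence $\mathbb ES_t\le Ce^{\gamma_1t}$. This proves Theorem 1(a). ∎

### D. Moment evaluation with noise

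The correction reactions (iii) can also absorb a small change of the vector field.

**Theorem 2.** *Let $\varepsilon>0$. For all sufficiently small $\theta$, there is a finite list of species and votes, with reaction rates depending on the current value of $Z$, with the following property. For all $\sigma>0$, $t\ge0$, $x\in K$ and $a\le d$, on the event $G_t$,*

$$(X_t)_a=(Z_t)_a+R\,\mathbb E[\xi_a(t,x)\mid Z],\qquad |\xi_a|\le1,\qquad \mathbb E_a[S_t\mid Z]\le Ce^{(2\lambda_++\varepsilon)t}.\tag{17}$$

*Here the tree reads the noise path backward from time $t$.*

*Proof.* Let $\beta_1,\dots,\beta_J$ be a basis of the polynomial vector fields of degree at most $\deg b$. Write

$$b_s-b=\sum_{l=1}^J\alpha_l(s)\beta_l,\qquad |\alpha_l(s)|\le C|Z_s|.$$

In the construction above, choose $\vartheta>0$ so that $\vartheta|\beta_l\cdot\nabla y_{j,k}|\le\eta/4$ on $O$ for all indices. Replace each reaction (iii) by $2J$ reactions with the same children. Their votes represent

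$$\frac{E_{j,k}\pm\vartheta\,\beta_l\cdot\nabla y_{j,k}}\eta,\qquad\text{at rates}\qquad\frac\eta{2J}\Big(1\pm\frac{J\alpha_l(s)}\vartheta\Big).$$

Lemma 4 supplies these votes. The rates are nonnegative on $G_t$ if $\theta$ is small.

The rates sum to $\eta$, and the sum of rates times votes is $E_{j,k}+(b_s-b)\cdot\nabla y_{j,k}$. Hence Eq. (7) holds for $b_s$. Equation (10), with rates evaluated at $s$, gives $\mathbb E[\xi_i\mid Z]=y_i(\tilde x_t)$. The law of the particle numbers has not changed, so the growth bound is the same. ∎

Higher moments follow by multiplying estimators from conditionally independent trees that share one noise path. Averaging over the path gives $\mathbb E_x[X_t^\alpha;G_t]$ with an estimator bounded uniformly in $t$ and $x$.

If the moments of Eq. (3) are uniformly bounded, as they are for the Lorenz system with $\sigma\le1$, the Cauchy-Schwarz inequality and Eq. (5) bound the contribution of $G_t^c$ by $C\sqrt{1+t}\,e^{-c/\sigma^2}$.

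### E. Algorithm

We state the procedure without noise, for a fixed moment $x^\alpha$ and forecast time $t$.

**Algorithm for the forecast**

1. *Preparation.* Construct the network (15). The same network serves for all $t$.
2. *Pre-calculation.* Simulate $M$ independent forests up to time $t$. Each starts with $\alpha_a$ particles of species $Y_{a,0}$ for $a\le d$.
3. *Storage.* For each forest, multiply the root values and the factor $R^{|\alpha|}$. Let $\widehat m(x)$ be the average of these $M$ polynomials.
4. *Forecast.* Integrate $\widehat m$ against the current distribution of the state, which must be supported in $K$.

The expected number of particles in step 2 is at most $CMe^{\gamma_1t}$. One sample serves all initial conditions simultaneously:

$$\mathbb E\sup_{x\in K}\big|\widehat m(x)-\phi_t(x)^\alpha\big|\le C\sqrt{\frac{1+t+\log M}M}.\tag{18}$$

Indeed, the partial derivatives of a vote are bounded by 1 on the cube. The Lipschitz constant of the error on $K$ therefore has expectation at most $Ce^{\gamma_1t}$. Take a net in $K$ of spacing $e^{-\gamma_1t}/M$, with at most $C(Me^{\gamma_1t})^d$ points. Hoeffding's inequality and a union bound on this net give Eq. (18).

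## V. Results

### A. Optimality among weight-free networks

Let $g$ be multi-affine, and let $U_l$ be independent variables with means $u_l$ and finite variances. In the expansion of $g(U)$ about $u$, the distinct products of the centered variables are orthogonal. Keeping the linear terms gives

$$\operatorname{Var}g(U)\ge\sum_l(\partial_lg(u))^2\operatorname{Var}U_l.\tag{19}$$

Fix a compact neighborhood $K_0$ of $\phi_1(K)$ inside $\operatorname{int}K$.

**Lemma 5.** *Fix finitely many polynomials with $|y_i|\le1$ on $K$. Every vote $g$ with $N$ arguments satisfies*

$$\big|\nabla_x\,g(y_{j_1}(x),\dots,y_{j_N}(x))\big|\le C\sqrt N,\qquad x\in K_0,\tag{20}$$

*where $C$ does not depend on $g$, $N$ or the indices.*

*Proof.* Let $f=1\pm y_i$, which is nonnegative on $K$. For $x\in K_0$ and $s\ge0$ below a fixed radius, Taylor's formula in the direction $-\nabla f(x)$ gives

$$0\le f(x)-s|\nabla f(x)|+\tfrac12C_1s^2.$$

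Enlarge $C_1$ so that $s=|\nabla f(x)|/C_1$ is always allowed. Then $|\nabla f|^2\le2C_1f$. Using both signs, we get $|\nabla y_i|^2\le C(1-y_i^2)$ on $K_0$.

Equation (19) for $\pm1$ coins gives $\sum_l(\partial_lg)^2(1-y_{j_l}^2)\le1$. The chain rule and the Cauchy-Schwarz inequality give Eq. (20). ∎

*Proof of Theorem 1(b).* Integrate Eq. (20) along short segments in $K_0$ and take expectations. By Lemma 3,

$$|\nabla(y_a\circ\phi_t)|\le C\,\mathbb E_a\sqrt{N_t}\le C\sqrt{\mathbb E_aN_t}\qquad\text{on }\phi_1(K).$$

Lemma 1(a) proves (b). Since $S_t\ge\max(1,N_t)$ and the variance is at most 1, Eq. (11) follows. ∎

### B. Networks with arbitrary weights

A weighted network may use fewer particles at the price of a larger variance. The next theorem limits this trade. It places no bound on the rules, potentials or species polynomials.

**Theorem 3.** *Suppose that no nonconstant polynomial $p$ satisfies $b\cdot\nabla p=Vp$ with a real constant $V$. For every admissible network there is a nonzero polynomial $F$ such that, if $x\in K$ and $F(x)\ne0$, then*

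$$\max_{a\le d}\big[\operatorname{Var}\xi_a(t,x)\;\mathbb E_aS_t\big]\ge c(x)\,\|D\phi_t(x)\|^2,\qquad t\ge1,\tag{21}$$

*with $c(x)>0$.*

*Suppose also that no nonzero polynomial vanishes at all points $x\in K$ for which $\limsup_{t\to\infty}t^{-1}\log\|D\phi_t(x)\|=\lambda$. Then the infimum of $\gamma$ over all admissible networks is $2\lambda_+$.*

*Proof.* Let $F$ be the product of $b\cdot\nabla y_i-V_iy_i$ over all nonconstant $y_i$. It is nonzero by assumption. Fix $x$ with $F(x)\ne0$ and a unit vector $e$, and put

$$w_i(t)=e\cdot\nabla_x[y_i(\phi_t(x))],\qquad v_i(t)=\operatorname{Var}\xi_i(t,x).$$

The event that no reaction occurs gives

$$v_i(t_0)\ge e^{-\bar\kappa_it_0}\big[e^{V_it_0}y_i(x)-y_i(\phi_{t_0}(x))\big]^2.$$

Since $F(x)\ne0$, we can choose $t_0\in(0,1]$ so that this is positive for every nonconstant $y_i$. For constant $y_i$ we have $w_i=0$. Hence there is $A<\infty$, independent of $e$, such that $w_i(t_0)^2\le Av_i(t_0)$ for all $i$.

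For $t\ge t_0$, put $n_i(t)=\mathbb E_iN_{t-t_0}$. Let $g_{rl}(s)$ be the $l$th partial derivative of $g_r$, evaluated at the values $y_{j(r,1)}(\phi_s(x)),\dots,y_{j(r,k_r)}(\phi_s(x))$. Then

$$
\begin{aligned}
w_i(t)&=e^{(V_i-\bar\kappa_i)(t-t_0)}w_i(t_0)+\int_{t_0}^te^{(V_i-\bar\kappa_i)(t-s)}\sum_{r,l}\kappa_r\,g_{rl}(s)\,w_{j(r,l)}(s)\,ds,\\
n_i(t)&=e^{-\bar\kappa_i(t-t_0)}+\int_{t_0}^te^{-\bar\kappa_i(t-s)}\sum_{r,l}\kappa_r\,n_{j(r,l)}(s)\,ds,\\
v_i(t)&\ge e^{(2V_i-\bar\kappa_i)(t-t_0)}v_i(t_0)+\int_{t_0}^te^{(2V_i-\bar\kappa_i)(t-s)}\sum_{r,l}\kappa_r\,g_{rl}(s)^2\,v_{j(r,l)}(s)\,ds,
\end{aligned}\tag{22}
$$

where the sums run over $r\in\mathcal R_i$ and $l\le k_r$.

The first line follows by differentiating Eq. (7) along the flow with respect to $x$. For the other two, condition on the time and type of the first reaction during the initial period of length $t-t_0$, or on its absence. The third line uses that a variance dominates the mean conditional variance. It then applies Eq. (19) to the independent subtrees, whose means are given by Eq. (8).

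Solve the first line of Eq. (22) by Picard iteration starting from zero. Suppose one iterate is bounded in absolute value by $\sqrt{Av_i(t)n_i(t)}$ for all $i$ and $t\ge t_0$. Each term in the next iterate is then bounded by $\sqrt A$ times the geometric mean of the corresponding terms in the second and third lines. By the Cauchy-Schwarz inequality, the next iterate satisfies the same bound. Passing to the limit gives

$$w_i(t)^2\le Av_i(t)n_i(t)\le Av_i(t)\,\mathbb E_iS_t.$$

Taking $i\le d$ and maximizing over $e$ proves Eq. (21).

Under the second assumption, we can choose a point with $F(x)\ne0$ that expands at rate $\lambda$. Hence $\gamma\ge2\lambda$, and $\gamma\ge0$ by definition. Theorem 1(a) gives the reverse bound on the infimum. ∎

### C. The Lorenz and Van der Pol systems

Consider the classical Lorenz system

$$\dot x_1=10(x_2-x_1),\qquad \dot x_2=28x_1-x_2-x_1x_3,\qquad \dot x_3=x_1x_2-\tfrac83x_3.\tag{23}$$

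Every sufficiently large ball centered at $(0,0,38)$ is a trapping region.

**Corollary.** *For Eq. (23) and any trapping region containing the origin,*

$$\inf_{\text{admissible networks}}\gamma=\inf_{\text{weight-free networks}}\gamma=\sqrt{1201}-11\approx23.66.$$

*Proof.* We first compute $\lambda$. This calculation follows Leonov's method [17,18] and is included for completeness.

The eigenvalues at the origin are $-8/3$ and $(-11\pm\sqrt{1201})/2$. Hence $\lambda\ge\lambda_0=(\sqrt{1201}-11)/2$.

Put $k=263/9$ and $\rho=\sqrt{10/k}$. For a tangent vector $w$, use the coordinates $(w_1/\rho,\ w_2-w_1/6,\ w_3)$. The Jacobian becomes

$$\begin{pmatrix}-25/3&\rho k&0\\ \rho(k-x_3)&-8/3&-x_1\\ \rho(x_2+x_1/6)&x_1&-8/3\end{pmatrix}.$$

The largest eigenvalue of its symmetric part is

$$\Lambda(x)=-\frac{11}2+\frac12\sqrt{\frac{289}9+\rho^2\Psi(x)},\qquad \Psi=(2k-x_3)^2+(x_2+x_1/6)^2.$$

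Let $\langle\cdot\rangle$ denote the average over $[0,t]$ along a trajectory in $K$. Average the time derivatives of $x_1^2$, $x_3$ and $x_2^2+x_3^2$. Up to errors $O(1/t)$, uniformly in the trajectory, this gives

$$\langle x_1x_2\rangle=\langle x_1^2\rangle,\qquad \langle x_3\rangle=\tfrac38\langle x_1^2\rangle,\qquad \langle x_2^2+\tfrac83x_3^2\rangle=28\langle x_1^2\rangle.$$

Consequently,

$$\langle\Psi\rangle\le4k^2+\Big(28+\frac{13}{36}-\frac{3k}2\Big)\langle x_1^2\rangle+O(1/t)\le4k^2+O(1/t).$$

Since $289/9+4\rho^2k^2=1201$, Jensen's inequality gives $\langle\Lambda\rangle\le\lambda_0+O(1/t)$. As $\|D\phi_t\|\le Ce^{t\langle\Lambda\rangle}$, we conclude that $\lambda=\lambda_0$.

It remains to check the assumptions of Theorem 3. A Darboux polynomial is a nonconstant polynomial $p$ that divides $b\cdot\nabla p$. The classification of invariant algebraic surfaces of the Lorenz family [19] shows that Eq. (23) has no Darboux polynomial. This gives the first assumption.

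Let $\mathcal W\subset K$ be a connected local stable manifold of the origin. It is a real-analytic surface. Along a trajectory in $\mathcal W$, the variational equation is an integrable perturbation of the one at the origin, whose eigenvalues are real and distinct. By Levinson's theorem [20], it has a solution asymptotic to $e^{\lambda_0t}$ times an eigenvector. Every point of $\mathcal W$ therefore expands at rate $\lambda$.

Suppose that a nonzero polynomial vanishes on $\mathcal W$. By analyticity and connectedness, one of its irreducible factors $p$ vanishes there. So does $b\cdot\nabla p$, because $b$ is tangent to $\mathcal W$. Coprime polynomials in three variables have a common zero set of dimension at most one. Hence $p$ divides $b\cdot\nabla p$, a contradiction. This gives the second assumption. ∎

For comparison, take the noise-free Van der Pol model of Ref. [4],

$$\dot x_1=x_2,\qquad \dot x_2=(1-x_1^2)x_2-x_1.$$

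Its ergodic measures are carried by the origin and the stable limit cycle, with largest exponents $1/2$ and $0$. By Theorem 1, the optimal weight-free rate is 1 on a trapping region containing the origin. On a trapping annulus around the cycle it is 0.

### D. Lower bound with weak noise

Duals of noisy systems may contain pair reactions, so we now drop the assumption of independent branching. Fix finitely many polynomials with $|y_i|\le1$ on $K$. An *estimator of voting type* is a random function

$$W\,g(y_{j_1}(x),\dots,y_{j_N}(x)),$$

where $g$ is a vote and the law of $(W,g,N,j_1,\dots,j_N)$ does not depend on $x$. This class contains the estimators of Theorem 2. After rescaling $x$, it also contains those of Eq. (6).

**Theorem 4.** *Let $\lambda>0$ and $\varepsilon>0$, and fix $\theta$ as in Lemma 2. There are $c,t_1>0$ with the following property. Suppose that*

$$t_1\le t\le\frac{\log(1/\sigma)}{\lambda+\varepsilon}.$$

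*For each $a\le d$, take an estimator of voting type, with weight $W_a$ and $N_a$ inputs, whose mean is within $e^{-\varepsilon t}$ of $\mathbb E_x[(X_t)_a;G_t]$ for all $x\in K$. Then*

$$\max_a\ \mathbb EW_a^2\;\mathbb EN_a\ge ce^{2\lambda t}.$$

*Proof.* Put $\delta=\varepsilon/5$ and $r=e^{-(\lambda+3\delta)t}$. By Lemma 1(a), there are $x\in\phi_1(K)$ and a unit vector $e$ with $|D\phi_t(x)e|\ge ce^{\lambda t}$. For large $t$, the segment from $x$ to $x'=x+re$ lies in $K_0$.

Taylor's formula and Lemma 1(b), with $\mu=\lambda+\delta$, give

$$|\phi_t(x')-\phi_t(x)|\ge ce^{-3\delta t}-Ce^{-4\delta t}.$$

By Lemma 2 with the same $\mu$, the vector of estimator means is within $Ce^{-4\delta t}$ of $\phi_t$. For large $t$, the mean of some component $a$ therefore changes by at least $ce^{-3\delta t}=cre^{\lambda t}$ between $x$ and $x'$.

By Lemma 5, this change is at most

$$Cr\,\mathbb E\big[|W_a|\sqrt{N_a}\big]\le Cr\sqrt{\mathbb EW_a^2\;\mathbb EN_a}.$$

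Comparing the two bounds proves the theorem. ∎

When the second moments of Eq. (3) are uniformly bounded, Eq. (5) shows that the theorem covers unbiased estimators of $\mathbb E_xX_t$. Unlike Theorem 3, it measures sampling error by the second moment of the weight.

## VI. Concluding remarks

Chaos does not force a duality-based forecast to have a finite time horizon. Every polynomial flow on a trapping region has a finite dual network whose sampling error is bounded at all times. The price is the growth of the genealogy, and among weight-free networks its optimal exponent is $2\lambda_+$.

This supports the suggestion of Ref. [4], with a qualification. The relevant quantity is the strongest instability in the region, which may be far from the typical one. For the Lorenz system it comes from the saddle at the origin, whose exponent is about $11.83$, while the numerically observed exponent of a typical trajectory is about $0.91$.

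The theorems concern exponents. The networks constructed here can become very large as $\varepsilon\to0$, and the cost (9) counts simulated particles, leaving out the construction of the network and the expansion of trees into coefficient tables. We make no claim that the construction is competitive at moderate forecast times. Finding small networks with nearly optimal rates is a natural next problem. The optimal cost for strong noise, or for times beyond $\lambda^{-1}\log(1/\sigma)$, is also not determined here.
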